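# INCREMENTAL CLUSTERING WITH DELETIONS: DENDROGRAMS WITH CONSTANT RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar, Chekuri, Feder and Motwani showed how to maintain a good hierarchical clustering of a growing point set without undoing any merge, and left deletions open. Under deletions the hierarchy must be restructured, and we determine how often. We count *grafts*, each of which moves one subtree of the dendrogram. We give a deterministic algorithm that, in any metric space, keeps the maximum cluster diameter within a constant factor of optimal for every number of clusters at once, with a constant amortized number of grafts per update. More precisely, for every ratio $c\ge 205$, the optimal deterministic amortized number of grafts is $\Theta(1/\log c)$. The bound does not depend on the number of points, the dimension or the aspect ratio. Earlier constant-recourse algorithms bound only the changes to a set of centers. We also give a randomized algorithm with logarithmic recourse and ratio $8+\epsilon$, essentially the best ratio known in polynomial time even for a static point set.

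**Key words.** incremental clustering, hierarchical clustering, deletions, recourse, minimum diameter clustering

**AMS subject classifications.** 68W25, 68W27, 68W40

## 1. Introduction.

We study the following question: while points of a metric space are inserted and deleted, how much does a good hierarchical clustering of the current points have to change? Charikar, Chekuri, Feder and Motwani [11] considered insertions, with document databases in mind. There the nodes of the hierarchy carry index information, so restructuring is expensive. They showed that it can be avoided altogether. New points can be added to a hierarchy so that, for every $k$, it contains a $k$-clustering whose largest diameter is within a factor 8 of optimal. They listed deletions as an open direction.

Their hierarchy consists of nested nets, and a net point has two roles. It is the center of a cluster, and it is the evidence that the optimum needs that cluster. When it is deleted, the cluster may have to go. Merging it into a neighbor increases the diameter, and further deletions compound the increase. Distributing its children takes one change per child, and in a general metric space there may be linearly many. Moreover, one point may be a center at many scales. We show that a constant amortized number of changes nevertheless suffices.

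**A Model for Deletions.** Let $P$ be the set of current points in a metric space with distance $d$. It is initially empty. We write $N$ for the number of insertions and $n$ for the largest size of $P$. Let $\mathrm{OPT}_k$ be the least possible maximum diameter of a partition of $P$ into $k$ clusters.

A *dendrogram* is a rooted binary tree with leaf set $P$ whose internal nodes have distinct real *heights*, increasing toward the root. Removing its $k-1$ highest nodes leaves its *$k$-clustering*. To *detach* a subtree is to cut it off and suppress its parent. To *attach* a tree above a leaf $q$ at height $h$ is to make it a child of a new node of height $h$, placed on the path from $q$ to the root or above the root. Other nodes keep their heights.

An insertion attaches a leaf, and a deletion detaches one. The only further operation is a *graft*, which detaches a subtree and attaches it elsewhere. An algorithm has *performance ratio* $c$ if, after every update and for every $k\le |P|$, its $k$-clustering has maximum diameter at most $c\cdot\mathrm{OPT}_k$. Its ratio for the radius measure is then at most $2c$.

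An insertion without grafts obeys the rule of [11] for all $k$ at once. A graft amounts to at most one split and one merge in each $k$-clustering (Proposition 2.1). It would be too strict to count the individual points that change cluster. For $k=2$, two tight sets of about $n/2$ points must be merged and separated whenever a very distant point comes and goes. The graft is a version with heights of the prune-and-regraft operation of phylogenetics [2], which is also used in practical online clustering [22].

**Previous Work.** For a static point set, the best ratio known in polynomial time is 8 [11, 12]. With unlimited time the optimal ratio is $3+2\sqrt2$ [3]. Navigating nets [19] and cover trees [7] support deletions in spaces of low dimension, and the former give dynamic $k$-center algorithms [15]. Schmidt and Sohler [23] maintain a hierarchical clustering in Euclidean space, with ratio 16 in constant dimension. The update costs of these structures grow with the dimension, and with the aspect ratio or the number of points. For general metrics, the algorithms of [5, 10] optimize the update time for a fixed $k$.

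The closest work is on consistent clustering [21], which counts changes to a set of $k$ centers. Łącki, Haeupler, Grunau, Rozhoň and Jayaram [20] obtain ratio 24 for $k$-center with two swaps per update, for all $k$ at once. Forster and Skarlatos [14] obtain ratio 50 with one swap, and faster algorithms appear in [8, 16]. The bounds of [14, 16, 20] hold in the worst case, whereas ours are amortized. They do not, however, limit changes to the clusters, since one swap can scatter a cluster among all the others. We know of no earlier constant bound on the changes to a constant-ratio hierarchy in general metrics.

**Overview of Results.** Our main result is the following.

THEOREM 1.1. *For every $c\ge205$ there is a deterministic algorithm that has performance ratio $c$ in any metric space and makes $O(N/\log c)$ grafts on any update sequence with $N$ insertions. Every deterministic algorithm with ratio $c$ makes $\Omega(N/\log c)$ grafts on some arbitrarily long sequences, even on the line.*

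In particular, any fixed positive rate of grafts, however small, permits a constant ratio. Figure 1.1 summarizes the results.

| Updates | Maintained object | Ratio | Changes per update | Source |
|---|---|---|---|---|
| insertions | hierarchy | 8 | no grafts | [11] |
| both kinds | $k$ centers | 24 (radius) | 2 swaps | [20] |
| both kinds | dendrogram | any $c\ge205$ | $\Theta(1/\log c)$ grafts | Theorems 4.7, 5.1 |
| both kinds | dendrogram | $8+\epsilon$ | $O(\log n)$ grafts* | Theorem 4.10, Remark 4.11 |
| both kinds | dendrogram | below 2 | $\Omega(n/\log n)$ grafts | Theorem 5.2 |

FIG. 1.1. *Graft bounds are amortized. The starred bound is an expectation against an oblivious adversary.*

Section 2 establishes two facts about grafts. Section 3 treats a single scale $r$. It maintains clusters of diameter $O(r)$, no more numerous than in an optimal clustering of diameter $r$, with $O(1)$ amortized pointer changes. Section 4 combines all scales while passing only $O(N)$ updates in total to the single-scale algorithms, and then reduces this to $O(N/\log c)$. Section 5 contains the lower bounds.

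Several ingredients have precedents. The ranks of Section 3 are in the spirit of the level structures used for dynamic matching [4] and set cover [17]. The nearest-neighbor tree of Section 4, and the retention of deleted points, go back to dynamic Steiner trees [18]. The randomized variant uses pivot clustering [1], with an analysis modeled on [6, 9] and a theorem from [13]. The proof of Theorem 1.1 is self-contained.

We have not optimized the constants, and those hidden in the graft bounds are large. It remains open whether $O(1)$ grafts suffice in the worst case, and whether ratio $8+\epsilon$ is possible with $O(1)$ amortized grafts.

## 2. Grafts.

We first relate the model to merges and splits.

PROPOSITION 2.1. *For every $k$, a graft changes the $k$-clustering by at most one split followed by one merge. If $|P|\ge k$, attaching a leaf adds a singleton cluster and then merges two clusters.*

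*Proof.* For a graft we may assume $k<|P|$. Let $F$ be the two-tree forest left after detaching. Removing its $k-1$ highest internal nodes gives a partition $\Pi$ with $k+1$ parts. If two points share a part, their lowest common ancestor is lower than those $k-1$ nodes. All these nodes belong to both the old and the new dendrogram, so $\Pi$ refines both $k$-clusterings. For an insertion, let $F$ consist of the old dendrogram and the new leaf. □

Our algorithms work with trees of unbounded degree, which a dendrogram can follow cheaply. Let $h(x,y)$ be the height of the lowest common ancestor of $x$ and $y$, with $h(x,x)=-\infty$.

DEFINITION 2.2. *A layered tree has layers indexed by the integers, and each node has a parent in the next layer. Every point of $P$ has a chain of ancestors, one in each layer. Distinct points have distinct ancestors in all sufficiently low layers and the same ancestor in all sufficiently high ones. A dendrogram fits the tree if its heights are not integers, and $h(x,y)<\ell$ exactly when $x$ and $y$ have the same ancestor in layer $\ell$.*

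LEMMA 2.3. *If two layered trees on $P$ differ only in the parent of one node, then at most one graft turns a dendrogram that fits the first into one that fits the second. When a point is added or removed, attaching or detaching its leaf suffices to preserve the fit.*

*Proof.* Let the node be in layer $\ell$, and let $S$ be the set of points below it. If $S=\emptyset$ or $S=P$, nothing needs to change. Otherwise $S$ is the leaf set of a subtree whose heights are less than $\ell$. Let $\ell'>\ell$ be the lowest layer of the second tree in which $S$ shares an ancestor with some $q\notin S$. Graft the subtree above $q$ at an unused height $h\in(\ell'-1,\ell')$.

Pairs inside $S$ and pairs outside $S$ are unaffected. For $x\in S$ and $y\notin S$ we now have $h(x,y)=\max\{h,h(q,y)\}$. This is less than an integer $m$ exactly when $m\ge\ell'$ and $q,y$ share an ancestor in layer $m$. That holds exactly when $x,y$ share one. A new leaf is attached in the same way, and detaching a leaf affects no other pair. □

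## 3. The Grouping Algorithm.

We now fix one scale. Let $X$ be a set of *items*, each located at a point of the space, subject to insertions and deletions and initially empty. Given a unit $r$, call a set of diameter at most $r$ a *clique*. Let $\theta(S)$ be the least number of cliques that partition $S$.

DEFINITION 3.1. *A $(D,b)$-grouping algorithm maintains a rooted forest whose nodes at depth three are the items. The items of one tree form a group, and each nonempty group has one of its items as leader. After every update:*

1. *there are at most $\theta(X)$ nonempty groups;*
2. *each group has diameter at most $Dr$;*
3. *each item is within distance $br$ of its leader.*

*A move is any setting of a parent pointer or a leader, including the first.*

In this section $r=1$, *neighbors* are items within distance 1, and $N$ counts insertions into $X$. The Grouping Algorithm collects items into *cells*, cells into *hubs*, and hubs into groups. Each cell and hub has a fixed location, its *anchor*, which remains even if the item there is deleted. Distances involving cells and hubs refer to their anchors. An update is processed completely by each of the three stages in turn. Each stage passes the objects it creates and destroys, in order, to the next.

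**Cells.** Each cell has a *rank* $j\ge0$, and an item has the rank of its cell. A *stay* of an item lasts from its placement in a cell until it is deleted or the cell is dissolved. An item $x$ that has no cell is placed as follows.

1. Let $j\ge0$ be least such that $x$ has fewer than $2^j$ neighbors of rank $j$.
2. If there is a cell of rank $j$ within distance 2 of $x$, then $x$ joins one.
3. Otherwise $x$ joins a new cell of rank $j$, anchored at $x$. If $j\ge1$, the neighbors of $x$ of rank $j-1$ become *backers* of this cell. There are at least $2^{j-1}$ of them. Each backs the cell until its own current stay ends or the cell is dissolved.

The *support* of a cell consists of its members and backers. It lies within distance 2 of the anchor. While some cell of rank $j$ has a support of at most $2^{j-2}$ items, we *dissolve* it: the cell is destroyed, and its members are released and placed again one at a time.

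Coexisting cells of equal rank are more than 2 apart. Hence an item backs at most one cell at a time, and cells of equal rank have disjoint supports.

LEMMA 3.2. *There are at most $2N$ placements of items, and at most $8N/2^j$ cells of rank $j$ are ever created.*

*Proof.* Stop the process at any moment, and let $R$ be the number of releases so far. There have been at most $N+R$ stays. A cell of rank 0 is dissolved only when it has no members. Suppose a cell of rank $j\ge1$ is dissolved with $m$ members. Then $m\le2^{j-2}$, and at most $2^{j-2}-m$ backers remain. So at least $2^{j-2}+m\ge2m$ stays ended while their items were backing this cell. No stay is counted for two cells. Thus $2R\le N+R$, so $R\le N$. In particular the process terminates.

Charge each cell of rank $j\ge1$ to the stays that ended while backing it and, if it still exists, to those backing it now. These sets of stays are disjoint, and each has size at least $2^{j-2}$. This gives the second claim for $j\ge1$. For $j=0$ it follows from the first. □

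LEMMA 3.3. *After each update, for every $S\subseteq X$ and every $j$, at most $6\theta(S)$ cells of rank $j$ have their support in $S$.*

*Proof.* A clique contains at most $2^j$ items of rank $j$, because the last of them to be placed had fewer than $2^j$ neighbors of that rank. So $S$ contains at most $\frac32 2^j\theta(S)$ items of ranks $j-1$ and $j$. The supports in question are disjoint sets of more than $2^{j-2}$ such items. □

Summing over ranks would lose a logarithmic factor. The next stage removes this loss by using the fact that cells of high rank are created very rarely.

**Hubs.** The *class* of a cell of rank $j$ is the least $J\ge0$ with $j<2^{J+4}$. Put $L_J=4^{J+5}$. A hub is founded by a cell and takes that cell's anchor and class. It is *open* until its founder leaves it or is destroyed, and *closed* from then on. A cell $C$ of class $J$ that has no hub is placed as follows.

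1. If there is an open hub of class at least $J$ within distance 5, then $C$ joins one.
2. Otherwise $C$ founds and joins a new hub. The founder of every other open hub within distance 5 moves to the new hub. Those hubs, all of class less than $J$, thereby close.

A destroyed cell leaves its hub. While some closed hub of class $J$ has at most $L_J$ cells, we dissolve it and place its cells again one at a time.

Three invariants are immediate. A hub of class $J$ contains only cells of class at most $J$. The supports of its cells lie within distance 7 of its anchor. Open hubs are more than 5 apart.

LEMMA 3.4. *In total, $O(N)$ hubs are founded and cells are assigned to hubs $O(N)$ times.*

*Proof.* Stop the process at any moment. Let $a_J$ and $h_J$ be the numbers of cells and hubs of class $J$ created so far. A founder that is not destroyed leaves its hub only for a hub of higher class. It cannot found again until that hub is dissolved. A dissolved hub of class $I$ releases at most $L_I$ cells, so

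$$h_J\le a_J+\sum_{I>J}L_Ih_I .$$

Put $H_J=\sum_{I\ge J}L_Ih_I$. Then $H_J\le L_Ja_J+(1+L_J)H_{J+1}$, and $H_J=0$ for large $J$. Therefore

$$H_0\le\sum_{J\ge0}a_J\prod_{I=0}^{J}(1+L_I)\le\sum_{J\ge0}a_J\,2^{(J+1)(J+11)} .$$

By Lemma 3.2, $a_0\le16N$, and $a_J\le16N\cdot2^{-2^{J+3}}$ for $J\ge1$. Hence $H_0=O(N)$.

The number of hubs, the number of founders moved, and the number of cells released are each at most $H_0$. First placements number $\sum_J a_J=O(N)$. These bounds also show that the process terminates. □

LEMMA 3.5. *After each update, let $S$ be the union of the supports of the cells in closed hubs. There are at most $\theta(S)/3$ closed hubs.*

*Proof.* By Lemma 3.3, at most $6\cdot2^{J+4}\theta(S)$ cells of class at most $J$ lie in closed hubs. Each closed hub of class $J$ holds more than $L_J$ of them. Finally, $\sum_J 6\cdot2^{J+4}/4^{J+5}=3/16<1/3$. □

**Groups.** We maintain a maximal matching among the pairs of hubs at distance at most 20. When a hub is created or loses its mate, it is matched to an unmatched hub within that distance, if there is one. Each matched pair, and each unmatched hub, is placed under a root of its own. A group keeps its leader as long as that item remains in it.

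LEMMA 3.6. *After each update there are at most $\theta(X)$ groups.*

*Proof.* Fix a partition of $X$ into $\theta(X)$ cliques. Let there be $x$ closed hubs and $y$ open hubs. For each open hub choose an item in the support of its founder, and say that the hub *owns* the clique containing that item. Two owners of one clique would be within distance $2+1+2=5$, so open hubs own distinct cliques.

Let $t$ of the cliques meet the set $S$ of Lemma 3.5, so that $t\ge\theta(S)\ge3x$. Suppose $u$ of these have no owner. Then $y+u\le\theta(X)$.

The owner of each of the other $t-u$ cliques is within distance $2+1+7=10$ of a closed hub. By maximality, at most one unmatched hub is within distance 10 of any given closed hub. So at least $t-u-x\ge2x-u$ hubs are matched, and the matching has at least $x-u/2$ edges. The number of groups is at most $x+y-(x-u/2)\le\theta(X)$. □

THEOREM 3.7. *The Grouping Algorithm is a $(34,34)$-grouping algorithm that makes $O(N)$ moves.*

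*Proof.* A group has diameter at most $7+20+7=34$, and Lemma 3.6 bounds the number of groups. Creating or destroying a hub changes $O(1)$ pointers to roots. With Lemmas 3.2 and 3.4, this gives $O(N)$ settings of parent pointers.

A group loses its leader only if that item is deleted or a pointer on its old path to the root is reset. A group gains its first item only if a pointer on that item's new path is set. Paths in different trees are disjoint, so leaders are also set $O(N)$ times. □

## 4. The Proxy Algorithm.

Running a grouping algorithm on $P$ at every scale would multiply the cost by the number of scales, and the resulting partitions would not be nested. We run it instead on slowly changing substitutes for the points, and omit those that are isolated.

When a point $p$ is inserted, join it to its nearest current point by an edge of length $\delta(p)$, equal to their distance. For the first point put $\delta=\infty$. These edges form the *insertion tree*, which retains deleted points. A reinserted point counts as new. If $P$ becomes empty we start afresh, so we may assume that it never does.

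DEFINITION 4.1. *A gauge consists of numbers $\beta\ge2$ and $\eta>0$ and, for each integer level $i$, a weight $w_i(\delta)\in(0,\infty]$ for edges of length $\delta$, such that:*

1. *$\delta\le\eta\beta^iw_i(\delta)$;*
2. *$w_{i+1}(\delta)\le w_i(\delta)/2$;*
3. *for each $\delta$, the weight is infinite for all small $i$ and finite for all large $i$.*

Let $d_i$ be distance in the insertion tree under the weights $w_i$. By the first condition, $d\le\eta\beta^id_i$. The edges of finite weight divide the tree into *$i$-components*. These grow by gaining leaves and never merge.

A point is an *$i$-site* if, when it is inserted, no earlier $i$-site is within $d_i$-distance 1. Thus every point is within $d_i$-distance 1 of an $i$-site inserted no later than itself, and the oldest point of each component is a site.

For an $i$-site $y$, the *proxy* $(y,i)$ is located at $y$. From the insertion of $y$ onward, it *exists* whenever some current point is within $d_i$-distance 2 of $y$. Such a point is a *witness*. The *parent* of $(y,i)$ is a proxy $(z,i+1)$ with $d_{i+1}(y,z)\le1$, fixed when $y$ is inserted.

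LEMMA 4.2. *A proxy exists during a single interval of time, and its parent exists throughout that interval.*

*Proof.* The tree path from $y$ to a newly inserted point passes through a point that was already current. So once $(y,i)$ has no witness, it never has one again. If $p$ is a witness of $(y,i)$, then $d_{i+1}(p,y)\le1$, so $p$ is a witness of the parent. □

An $i$-component has a *contact* when a current point inside it is within distance $\beta^i$, in the metric $d$, of a current point outside it. It is *quiet* until it has a contact or a second site, and *busy* from then on. Its proxies are called quiet or busy accordingly. The *load* of an update sequence is the number of pairs $(y,i)$ such that $y$ is an $i$-site whose component is busy at the end.

The Proxy Algorithm runs, for each $i$, a $(D,b)$-grouping algorithm with unit $(1+4\eta)\beta^i$. Its items are the existing busy proxies of level $i$. By Lemma 4.2, the total number of insertions into these algorithms is at most the load. Each existing quiet proxy forms a group by itself, as the leader, below a private path of three nodes.

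These forests are assembled into a layered tree. The proxies of level $i$ form layer $4i$, and their forest occupies layers $4i$ to $4i+3$. Forest nodes with no proxy of that level below them are omitted. The root of a group is made a child of its leader's parent proxy, in layer $4i+4$.

At all sufficiently low levels every point is a quiet component by itself, and the ancestors of a current point $p$ are the proxies $(p,i)$ at those levels and the nodes above them. At all sufficiently high levels there is a single proxy, which is quiet. So Definition 2.2 is satisfied. The algorithm maintains a dendrogram that fits this tree.

LEMMA 4.3. *The Proxy Algorithm has performance ratio at most*

$$\beta\big((1+4\eta)(D+2b)+4\eta\big),$$

*and it makes no more grafts than its grouping algorithms make moves.*

*Proof.* Consider one update, and take the union of the layered trees before and after it. Give the old nodes their old parents and the new nodes their new parents. Then switch, one at a time, the nodes that belong to both trees but have different parents in them. Every intermediate structure is a layered tree, since its high layers have one node each. Each switch is due to a distinct move and costs at most one graft, by Lemma 2.3. A deleted leaf is detached before the switches, and an inserted leaf is attached after them.

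For the ratio, let $\rho_i$ be the largest distance from a proxy of level $i$ to a point below it. It is 0 for small $i$. Going from a proxy to its leader and then to the leader's parent gives

$$\rho_{i+1}\le\rho_i+b(1+4\eta)\beta^i+\eta\beta^{i+1}.$$

As $\beta\ge2$, induction yields $\rho_i\le(b(1+4\eta)+2\eta)\beta^i$. The points below one node of layer $4i+3$ therefore have diameter at most

$$D(1+4\eta)\beta^i+2\rho_i\le\big((1+4\eta)(D+2b)+4\eta\big)\beta^i .$$

Fix $k<|P|$ and an optimal $k$-clustering. Let $i$ be least with $\beta^i\ge\mathrm{OPT}_k$, and choose a witness for each existing proxy of level $i$. Suppose $m$ of these proxies are quiet. An optimal cluster that contains the witness of a quiet proxy lies inside that proxy's component, so it contains no other proxy's witness.

The witnesses of the busy proxies thus lie in at most $k-m$ optimal clusters. Each proxy is within distance $2\eta\beta^i$ of its witness. So the busy proxies can be partitioned into at most $k-m$ sets of diameter at most $(1+4\eta)\beta^i$, and they form at most $k-m$ groups.

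Layer $4i+3$ therefore has at most $k$ nodes, and at most $k-1$ heights exceed $4i+3$. It follows that each cluster of the $k$-clustering lies below one node of that layer. Since $\beta^i<\beta\cdot\mathrm{OPT}_k$, the ratio follows. □

It remains to find gauges with small load. We first count the sites that are not alone in their components.

LEMMA 4.4. *If all finite weights of a gauge are at most $\omega$, then there are at most $4\omega N$ pairs $(y,i)$ such that $y$ is an $i$-site sharing its $i$-component with another $i$-site.*

*Proof.* The $i$-sites are more than 1 apart in $d_i$. A walk around a component traverses each edge twice and visits its sites in cyclic order. So a component with $m\ge2$ sites has total weight at least $m/2$. On the other hand, the finite weights of one edge sum to at most $2\omega$ over all levels. □

For $0<\eta\le1$, the *fine gauge* has $\beta=2$ and

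$$w_i(\delta)=\begin{cases}\delta/(\eta2^i)&\text{if }\delta\le\eta2^i,\\ \infty&\text{otherwise.}\end{cases}$$

LEMMA 4.5. *The load under the fine gauge is $O(N\log(2/\eta))$.*

*Proof.* Call an $i$-site $y$ *remote* if $\delta(y)>(2+6\eta)2^i$. Let $A$ be the set of pairs $(y,i)$ such that the $i$-site $y$ is not remote or shares its final component with another site. A site that is alone in its component is the oldest point there, so $\delta(y)>\eta2^i$. For given $y$, at most $1+\log_2(8/\eta)$ levels satisfy $\eta2^i<\delta(y)\le(2+6\eta)2^i$. With Lemma 4.4, this gives $|A|=O(N\log(2/\eta))$. We map the rest of the load injectively into $A$.

We use the following observation. If $(y,i)$ and $(z,i)$ exist at the same moment and $z$ was inserted after $y$, then

$$\delta(z)\le d(y,z)+2\eta2^i. \tag{4.1}$$

Indeed, by Lemma 4.2, $(y,i)$ had a witness just before $z$ was inserted.

Let $(y,i)\notin A$ be counted in the load. Its component had a contact, between a point $p$ inside and a point $p'$ outside. Let $z$ be an $i$-site with $d_i(p',z)\le1$, inserted no later than $p'$. As $y$ is the only site of its component, $d_i(p,y)\le1$. So both proxies exist at the time of the contact, and $d(y,z)\le(1+2\eta)2^i$. Since $y$ is remote, (4.1) shows that $z$ is the later of the two and is not remote. Map $(y,i)$ to $(z,i)\in A$.

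Suppose two distinct pairs $(y_1,i)$ and $(y_2,i)$ are mapped to $(z,i)$. Both proxies exist when $z$ is inserted, and $d(y_1,y_2)\le(2+4\eta)2^i$. By (4.1) the later of $y_1,y_2$ is not remote, a contradiction. □

THEOREM 4.6. *There is a deterministic algorithm that has performance ratio 205 in any metric space and makes $O(N)$ grafts.*

*Proof.* Use the Grouping Algorithm and the fine gauge with $\eta=2^{-10}$. Lemma 4.3 gives ratio $204+824\eta<205$. By Theorem 3.7 the number of moves is at most a constant times the load, which is $O(N)$. □

**4.1. Trading accuracy for grafts.** Using only every $s$th level of the fine gauge would not reduce the load, because an adversary can aim its insertions at the levels in use. We use instead a gauge under which each busy site costs the adversary $\Omega(s)$ insertions on average.

For an integer $s\ge1$, the *coarse gauge* has $\beta=2^s$, $\eta=s\beta/2$ and

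$$w_i(\delta)=\begin{cases}\frac1s\min\{\delta/\beta^i,\,1\}&\text{if }\delta\le\beta^{i+1}/2,\\ \infty&\text{otherwise.}\end{cases}$$

If $w_i(\delta)$ is finite, then $\delta/\beta^{i+1}\le\frac12\min\{\delta/\beta^i,1\}$. This gives the first two conditions of Definition 4.1, and the third is clear.

THEOREM 4.7. *For every $c\ge205$ there is a deterministic algorithm that has performance ratio $c$ in any metric space and makes $O(N/\log c)$ grafts.*

*Proof.* We claim that the load under the coarse gauge is $O(N/s)$. By Lemma 4.4, components with several sites contribute at most $4N/s$. Every other busy component has a contact and contributes 1.

Let $K$ be a coarse $i$-component with a contact between $p\in K$ and $p'\notin K$. We compare it with the fine gauge with $\eta=1$, on the same insertion tree. For each of the $s$ integers $j$ with $si\le j<s(i+1)$, we have $\beta^i\le2^j\le\beta^{i+1}/2$. The second inequality shows that the fine $j$-component of $p$ is contained in $K$. The first then shows that $p,p'$ form a contact for that component, so it is busy.

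In this way $K$ accounts for $s$ busy fine components. None of them is counted twice, because coarse components of one level are disjoint and different levels use different values of $j$. By Lemma 4.5 there are $O(N)$ busy fine components, which proves the claim.

With the Grouping Algorithm we thus make $O(N/s)$ grafts. By Lemma 4.3 the ratio is at most $2^s(102+206s2^s)\le2^{3s+8}$. For $c\ge2^{11}$, take $s=\lfloor(\log_2c-8)/3\rfloor$. For smaller $c$, use Theorem 4.6. □

**4.2. A randomized variant.** Here the update sequence is fixed in advance. We replace the Grouping Algorithm by the *Pivot Algorithm* [1]. Each item receives an independent exponential clock of rate 1 when it is inserted. To define the groups, scan the current items in order of their clocks. An item not yet taken becomes a *pivot*, and takes itself and all its untaken neighbors.

Each pivot leads the group of items it takes, and they hang below a private path of three nodes. No clique contains two pivots, so this is a $(2,1)$-grouping algorithm. An update costs $O(1)$ moves for each item whose pivot changes. We use the following theorem on the length of dependency paths.

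PROPOSITION 4.8 (Fischer and Noever [13]). *Perform this scan on a graph with $m\ge2$ vertices in uniformly random order. Consider the paths $x_0,\dots,x_{2l}$ that increase in the order, in which every $x_{2a}$ is a pivot and every $x_{2a+1}$ is taken by $x_{2a}$. With probability at least $1-1/m$, all of them have $l=O(\log m)$.*

LEMMA 4.9. *Let $v$ be a vertex of a graph $G$ with $m\ge2$ vertices. If $G$ and $G-v$ are scanned with the same clocks, the expected number of vertices whose pivots differ is $O(\log m)$.*

*Proof.* Run both scans in continuous time. Let $U_t$ be the set of vertices untaken in both at time $t$, and $Z_t$ the set of those untaken in exactly one, so that $Z_0=\{v\}$. A vertex that never enters $Z$ has the same pivot in both scans. Any other vertex except $v$ enters $Z$ once, from $U$, when the clock of a neighbor in $Z$ rings. Give $v$ generation 0, and give each entering vertex one more than the generation of that neighbor.

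Let $g_a$ be the expected number of vertices of generation $a$. Let $e_a(t)$ count the edges between $U_t$ and the vertices of generation $a$ in $Z_t$. The clocks in $U_t\cup Z_t$ have not yet rung, so each rings at rate 1. Hence vertices of generation $a+1$ enter $Z$ at rate $e_a(t)$. A vertex leaves $Z$ when a neighbor in $U_t$ rings, so vertices of generation $a$ leave at rate at least $e_a(t)$. Therefore

$$g_{a+1}=E\int_0^\infty e_a(t)\,dt\le g_a\le\dots\le g_0=1 .$$

A vertex of generation $2l+1$ is preceded by a path $v=x_0,\dots,x_{2l}$ of vertices that rang, in this order, while in $Z$. They became pivots alternately in $G$ and in $G-v$, each taking its successor in that scan. In $G$ this is a path of the kind described in Proposition 4.8. The expected number of vertices that enter $Z$ is thus at most $O(\log m)+m\cdot\frac1m$. □

THEOREM 4.10. *For every $0<\epsilon\le1$ there is a randomized algorithm that always has performance ratio $8+\epsilon$ and makes $O(N\log N\log(2/\epsilon))$ grafts in expectation.*

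*Proof.* Use the Pivot Algorithm and the fine gauge with $\eta=\epsilon/40$. Lemma 4.3 gives ratio $8+40\eta$. The proxies do not depend on the clocks, so Lemma 4.9 applies to every update of every level, with $m\le N$. Lemma 4.5 bounds the number of these updates. □

REMARK 4.11. The algorithms run in polynomial time. Under either gauge, there are only $O(N\log N)$ levels at which the components differ from those of the level below or have several sites. The load bounds the number of levels with a busy proxy. The other levels contribute unbranched paths, which need not be stored.

The history can also be kept short. Whenever the insertion tree has more than $2|P|$ points, rebuild the structure from $P$. The old dendrogram is turned into the new one by grafting the leaves one at a time, each into its correct position relative to the earlier ones. More than $|P|$ deletions have occurred since the previous rebuilding, and they pay for this one. The time per update is then polynomial in $n$, and $\log N$ becomes $\log n$ in Theorem 4.10. For Theorem 4.7, use the threshold $(s+1)|P|$.

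Finally, the algorithms measure distances to deleted points. If these are unavailable, define the distance from a new point $p$ to a deleted point $y$ as the minimum of $d(p,q)+d(q,y)$ over the other current points $q$. This preserves the triangle inequality and all distances between coexisting points.

## 5. Lower Bounds.

We first show that Theorem 4.7 is tight, which completes the proof of Theorem 1.1.

THEOREM 5.1. *For every deterministic algorithm with performance ratio $c$, there are arbitrarily long update sequences on the line on which it makes at least $N/(\log_2c+4)$ grafts.*

*Proof.* The adversary plays rounds, each starting from the empty set. As soon as the algorithm makes a graft, the adversary deletes all points and begins a new round. It suffices to force a graft with at most $\log_2c+4$ insertions, so suppose that none is made.

Insert 0 and 1. Maintain a pair $x,y$ separated by the root, and insert their midpoint. Wherever the midpoint is attached, the root then separates it from at least one of $x,y$. This gives a new pair at half the distance. Stop after $t=\lfloor\log_2c\rfloor+2$ midpoints. One of the points 0 and 1, call it $z$, is at distance at least $1/2$ from both $x$ and $y$.

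Delete everything except $x,y,z$. The root still separates $x$ from $y$, so the 2-clustering puts $z$ with one of them and has diameter at least $1/2$. But $\mathrm{OPT}_2=2^{-t}$, and $2^{t-1}>c$, a contradiction. □

Some loss in the ratio is also unavoidable, even for $k=2$ and with unlimited computation.

THEOREM 5.2. *In general metric spaces, a deterministic algorithm whose 2-clustering has performance ratio less than 2 needs $\Omega(n/\log n)$ amortized grafts per update.*

*Proof.* Insert $m$ pairs of points, and let $n=2m+1$. The two points of a pair are at distance 2. For each way $\sigma$ of selecting one point from every pair, the space contains a point $p_\sigma$ at distance 2 from the selected points. All other distances are 1.

After $p_\sigma$ is inserted, there is exactly one 2-clustering of diameter less than 2. It separates the selected points from the rest and has diameter 1. The $2^m$ choices of $\sigma$ therefore require $2^m$ different tree shapes. From a given dendrogram, attaching a leaf and making at most $g$ grafts produces only $n^{O(g+1)}$ shapes. So some $\sigma$ forces $\Omega(n/\log n)$ grafts. The adversary inserts that point, deletes it, and repeats. □
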